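\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\PATH}{\texttt{PATH}}
\newcommand{\HALVE}{\texttt{HALVE}}
\title{Optimal Tensor Methods Under Pointwise Generalized Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze adaptive methods of any order $p\ge2$ for functions whose derivative of order $p+1$ is bounded at each point by $L_0+L_1\|\nabla f\|$. For nonconvex problems with initial gap $\Delta$, an $\epsilon$-stationary point is found in $\mathcal O\big(\Delta L_0^{1/p}\epsilon^{-(p+1)/p}+\Delta L_1^{1/p}\epsilon^{-1}\big)$ evaluations, plus an additive term independent of $\epsilon$, and no deterministic method can improve either term. This removes the logarithmic factor, the locality radius and the assumption on intermediate derivatives from a theorem of Jerad. For convex problems, we lower the corresponding bound from $\mathcal O(|\log\epsilon|\,\epsilon^{-1/p})$ to $\mathcal O(\epsilon^{-2/(3p+1)})$ and determine the dependence on $L_0$ and $L_1$ up to logarithms. Both results come from estimating the Taylor remainder along steepest descent paths instead of segments.
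\end{abstract}

\section{Introduction}

Methods that use $p$ derivatives are well understood when the $p$-th derivative is globally Lipschitz. They find an $\epsilon$-stationary point in $\Theta(\epsilon^{-(p+1)/p})$ evaluations \cite{Birgin,CDHS}, and minimize a convex function to accuracy $\epsilon$ in $\Theta(\epsilon^{-2/(3p+1)})$ evaluations \cite{ASS,CHJJS,KG}. Many objectives have no such Lipschitz constant, and restricting them to a level set can produce an exponentially large one. For gradient methods, Zhang et al.\ \cite{Zhang} addressed this by letting the curvature grow with the gradient. At order $p$, their condition reads
\begin{equation}\label{pointwise}
\|\nabla^{p+1}f(x)\|\le L_0+L_1\|\nabla f(x)\|.
\end{equation}

Most work beyond first order uses the stronger two-point condition
\begin{equation}\label{twopoint}
\|\nabla^pf(y)-\nabla^pf(x)\|\le (L_0+L_1\|\nabla f(x)\|)\|y-x\|\qquad\text{whenever }\|y-x\|\le\delta,
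\end{equation}
studied for $p=2$ in \cite{Xie,GJT}. Jerad \cite{Jerad} treats every order, assuming also that
\begin{equation}\label{intermediate}
\max_{\|u\|=1}-\nabla^if(x)[u]^i\le M_{0,i}+M_{1,i}\|\nabla f(x)\|,\qquad 2\le i\le p.
\end{equation}
The resulting bounds are $\mathcal O(|\log\epsilon|\,\epsilon^{-(p+1)/p})$ for nonconvex and $\mathcal O(|\log\epsilon|\,\epsilon^{-1/p})$ for convex problems, with leading constants that depend on $L_1$, $1/\delta$ and the $M_{j,i}$.

Three later papers are closest to ours. For $p=2$, Fang, Marumo and Takeda \cite{FMT} assume only \eqref{pointwise} and obtain $\mathcal O(\Delta\sqrt{L_0}\,\epsilon^{-3/2}+\Delta\sqrt{L_1}\,\epsilon^{-1})$, up to additive logarithms. Also for $p=2$, Agafonov et al.\ \cite{Agafonov} obtain the accelerated convex rate under \eqref{twopoint}, with a term proportional to $\delta^{-2/3}$. Obzherin, Gasnikov and Kamzolov \cite{OGK} consider all orders and growth $\|\nabla f\|^\alpha$ with $\alpha\le1$, but impose the two-point condition on whole steps, whatever their length. Their convex rate is not accelerated, and their tightness examples concern their own method. Lower bounds involving $L_1$ are studied for $p=1$ in \cite{LL,Everest}.

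In this paper we determine the complexity under \eqref{pointwise} at every order. The difficulty is that the Taylor remainder on a segment depends on the gradient at its interior points. For $p=2$ the model gradient is affine, so its norm is controlled by the endpoints, a fact used in \cite{FMT}. For $p\ge3$ it is not. We therefore move along a steepest descent path of the model, where the integral of the gradient norm is controlled by the decrease in value. This gives the tight nonconvex complexity
\[
\Theta\big(\Delta L_0^{1/p}\epsilon^{-(p+1)/p}+\Delta L_1^{1/p}\epsilon^{-1}\big).
\]
For convex functions whose initial level set lies within distance $D$ of the solutions, we show that the complexity is, up to logarithmic factors,
\[
\big(L_0D^{p+1}/\epsilon\big)^{2/(3p+1)}+\big(L_1^{1/p}D\big)^{2/3}.
\]
To our knowledge, the nonconvex upper bound is new for $p\ge3$. The convex upper bound under \eqref{pointwise} and the lower bounds in $L_1$ appear to be new for every $p\ge2$.

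Section~\ref{s:method} gives the assumptions, the path estimate and the basic algorithm. The upper bounds are proved in Section~\ref{s:complexity}, first for nonconvex and then for convex problems. Section~\ref{s:lower} contains the lower bounds, and Section~\ref{s:concl} lists what remains open.

\medskip\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and the norms it induces on multilinear forms, and $B(x,r)$ for a closed ball. The Taylor polynomial at $x$ is $T_x(z)=\sum_{i=0}^p\nabla^if(x)[z-x]^i/i!$. One \emph{evaluation} returns $f,\nabla f,\dots,\nabla^pf$ at one point. The letters $C$ and $c$ stand for positive constants that depend only on $p$ and may change from line to line.

\section{Tensor Methods with Pointwise Smoothness}\label{s:method}

We minimize $f:\R^n\to\R$ from a starting point $x_0$, under the assumptions below.

\begin{assumption}\label{a1}
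$f\in C^p(\R^n)$ for some $p\ge2$.
\end{assumption}
\begin{assumption}\label{a2}
$f(x_0)-\inf f\le\Delta$ for some $\Delta\in(0,\infty)$.
\end{assumption}
\begin{assumption}\label{a3}
For some $L_0,L_1\ge0$, not both zero, and every $x$,
\begin{equation}\label{dini}
\limsup_{y\to x}\frac{\|\nabla^pf(y)-\nabla^pf(x)\|}{\|y-x\|}\le L_0+L_1\|\nabla f(x)\|.
\end{equation}
\end{assumption}

For $f\in C^{p+1}$, Assumption~\ref{a3} is \eqref{pointwise}. It follows from \eqref{twopoint} for any $\delta>0$, with the same constants, and the converse is false \cite[Example~2]{FMT}. Dropping \eqref{intermediate} also enlarges the class. For example, $(uv-1)^2$ satisfies our assumptions for $p\ge3$, but its third derivative is unbounded on its set of minimizers.

A continuous function with bounded Dini derivatives is Lipschitz, so \eqref{dini} makes $\nabla^pf$ locally Lipschitz. Its composition with a piecewise $C^1$ curve $\gamma$ is then absolutely continuous, and
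\begin{equation}\label{curve}
\|\nabla^pf(\gamma(t))-\nabla^pf(\gamma(0))\|\le\int_0^t\big(L_0+L_1\|\nabla f(\gamma(s))\|\big)\|\dot\gamma(s)\|\,ds.
\end{equation}

We now define the step. Given $x$, a budget $b>0$ and a tolerance $\theta>0$, follow a unit-speed polygonal curve $\gamma$ from $x$ such that, away from its vertices,
\begin{equation}\label{descent}
\frac{d}{dt}T_x(\gamma(t))\le-\frac12\|\nabla T_x(\gamma(t))\|.
\end{equation}
Let $\PATH(x,b,\theta)$ be the first point $z$ of the curve at which
\begin{equation}\label{stop}
T_x(z)=f(x)-b\qquad\text{or}\qquad\|\nabla T_x(z)\|\le\theta.
\end{equation}
By \eqref{descent}, the length $\bar t$ of the curve up to $z$ satisfies
\begin{equation}\label{length}
\int_0^{\bar t}\|\nabla T_x(\gamma(t))\|\,dt\le2b,\qquad \bar t\le 2b/\theta.
\end{equation}

Finitely many gradient steps on the polynomial $T_x$ produce such a curve. Indeed, let $\kappa>0$ bound $\|\nabla^2T_x\|$ on $B(x,2b/\theta)$, and take steps of length $\theta/(3\kappa)$. If the gradient norm at a vertex is $g>\theta$, then on the next edge it is at most $4g/3$, while $T_x$ decreases at rate at least $2g/3$. This gives \eqref{descent}. Only the evaluation at $x$ is needed.

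Following the gradient path of a quadratic model is an old idea \cite{VZ}. Its role here is to keep the Taylor remainder small.

\begin{lemma}\label{l:path}
Let Assumptions~\ref{a1} and \ref{a3} hold, and let $z=\PATH(x,b,\theta)$. If
\begin{equation}\label{small}
(L_0/\theta+L_1)(4b/\theta)^p\le1,
\end{equation}
then $f(z)\le f(x)-b/2$ or $\|\nabla f(z)\|\le2\theta$.
\end{lemma}

\begin{proof}
Put $r=2b/\theta$, so that $(L_0/\theta+L_1)r^p\le1/4$. Let $Q=f-T_x$ and $M=\max_{t\le\bar t}\|\nabla^pQ(\gamma(t))\|$. All derivatives of $Q$ up to order $p$ vanish at $x$. Repeated integration along $\gamma$ therefore gives
\[
\|\nabla^jQ(\gamma(t))\|\le\frac{Mt^{p-j}}{(p-j)!},\qquad0\le j\le p.
\]
Since $\nabla^pQ=\nabla^pf-\nabla^pf(x)$ and $\|\nabla f\|\le\|\nabla T_x\|+\|\nabla Q\|$, inequalities \eqref{curve} and \eqref{length} yield
\[
M\le L_0r+L_1\Big(2b+\frac{Mr^p}{p!}\Big)\le(L_0+L_1\theta)r+\frac M2.
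\]
Thus $M\le\theta r^{1-p}/2$. It follows that $\|\nabla Q(z)\|\le\theta/2$ and $|Q(z)|\le\theta r/4=b/2$. The two alternatives in \eqref{stop} now give the two conclusions.
\end{proof}

Condition \eqref{small} does not involve $x$. In particular, a large gradient at an iterate does no harm, so the algorithm need not monitor gradient growth. It only adapts the budget.

\begin{algorithm}[ht]
\caption{Adaptive $p$-th order path method}\label{alg1}
\begin{algorithmic}[1]
\Require $x_0$, a tolerance $\epsilon>0$ and any $b_0>0$.
\For{$k=0,1,\dots$}
\State Compute $z_k=\PATH(x_k,b_k,\epsilon/2)$ and make an evaluation at $z_k$.
\State If $\|\nabla f(z_k)\|\le\epsilon$, return $z_k$.
\State If $f(z_k)\le f(x_k)-b_k/2$ (\emph{success}), set $b_{k+1}=2b_k$. Otherwise set $b_{k+1}=b_k/2$.
\State Set $x_{k+1}=z_k$ if $f(z_k)<f(x_k)$, and $x_{k+1}=x_k$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

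\section{Complexity analysis}\label{s:complexity}
\subsection{Non-convex case}

Lemma~\ref{l:path} prevents the budget from being reduced too far, and this suffices to count the iterations.

\begin{theorem}\label{t:nonconvex}
Under Assumptions~\ref{a1}--\ref{a3}, Algorithm~\ref{alg1} returns a point with $\|\nabla f\|\le\epsilon$ after at most
\[
72\,\frac{\Delta\,(2L_0+L_1\epsilon)^{1/p}}{\epsilon^{(p+1)/p}}+\Big|\log_2\frac{\Delta}{b_0}\Big|+4
\]
iterations. It makes one evaluation at $x_0$ and one per iteration.
\end{theorem}

\begin{proof}
Let $b_\star=\frac\epsilon8(2L_0/\epsilon+L_1)^{-1/p}$, and suppose that none of the first $k\ge1$ iterations terminates. By Lemma~\ref{l:path}, each of them with $b_i\le b_\star$ is successful. Hence the budget never falls below $b_\star/2$ after reaching that value, and the iterations with $b_i<b_\star/2$ form an initial block. Let $k_0$ be its length.

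Let $S$ and $U$ count the successful and unsuccessful iterations among the other $k-k_0$. Each of these successes lowers $f$ by at least $b_\star/4$, so $S\le4\Delta/b_\star$. If $k_0<k$, then $b_{k_0}2^{S-U}=b_k\ge b_\star/2$, that is,
\[
U\le S+1+\log_2(b_{k_0}/b_\star).
\]
When $k_0=0$, the last term is at most $|\log_2(\Delta/b_0)|+\Delta/b_\star$. When $k_0>0$, we have $b_{k_0}<b_\star$ and so $U\le S+1$. In that case the initial block lowers $f$ by at least $(2^{k_0}-1)b_0/2$, which gives $k_0\le2+|\log_2(\Delta/b_0)|$. In both cases
\[
k=k_0+S+U\le9\Delta/b_\star+|\log_2(\Delta/b_0)|+3.
\]
Adding the terminating iteration proves the bound.
\end{proof}

This strengthens the guarantee of \cite[Theorem~3.1]{Jerad} on a larger class of functions. There is no factor $|\log\epsilon|$, and no dependence on $\delta$, the $M_{j,i}$ or $\|\nabla f(x_0)\|$. Moreover, $L_1^{1/p}$ multiplies only $\epsilon^{-1}$. Since the algorithm does not use $(L_0,L_1)$, we may choose this pair after $\epsilon$, which extends the result to other growth laws.

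\begin{corollary}\label{c:ell}
Let $\ell:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\ell(t)/t$ positive and nonincreasing for $t>0$. If the right-hand side of \eqref{dini} is replaced by $\ell(\|\nabla f(x)\|)$, then Theorem~\ref{t:nonconvex} holds with $3\ell(\epsilon)$ in place of $2L_0+L_1\epsilon$.
\end{corollary}

\begin{proof}
We have $\ell(t)\le\ell(\epsilon)+t\,\ell(\epsilon)/\epsilon$ for all $t\ge0$.
\end{proof}

\subsection{Convex case}

We add a slightly weaker form of the convexity and level-set assumptions of \cite{Jerad}.

\begin{assumption}\label{a4}
$f$ is convex and attains its minimum $f_\star$. Every $x$ with $f(x)\le f(x_0)$ is within distance $D>0$ of some minimizer.
\end{assumption}

Write $\phi=f-f_\star$. We take $D$ as known for now, and remove this requirement at the end of the section. For convex functions, a descent path gives a remainder estimate between any two points.

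\begin{lemma}\label{l:bregman}
Let $f$ be convex and satisfy Assumptions~\ref{a1} and \ref{a3}. For $w,z\in\R^n$, put $d=\|z-w\|$, $\beta(u)=f(u)-f(w)-\nabla f(w)^\top(u-w)$ and
\[
M=2(L_0+L_1\|\nabla f(w)\|)\,d+2L_1\beta(z).
\]
Then $\|\nabla^j(f-T_w)(z)\|\le Md^{p-j}$ for $0\le j\le p$.
\end{lemma}

\begin{proof}
Assume $d>0$, fix $b>\beta(z)$, and let $F(u)=\beta(u)+b\|u-w\|^2/d^2$. This function is strongly convex with modulus $\mu=2b/d^2$, and has minimum $0$ at $w$. Its gradient flow from $z$ converges to $w$, and the integral of $\|\nabla F\|$ with respect to arc length equals $F(z)\le2b$. Since $\|\nabla F\|\ge\sqrt{2\mu F}$, the length of the flow is at most
\[
\int_0^{2b}(2\mu s)^{-1/2}\,ds=\sqrt2\,d.
\]
Convexity gives $\nabla\beta(u)^\top(u-w)\ge0$. Hence $\|\nabla\beta\|\le\|\nabla F\|$, and $\|\nabla f\|\le\|\nabla f(w)\|+\|\nabla F\|$. Applying \eqref{curve} to the flow and letting $b\downarrow\beta(z)$, we get $\|\nabla^pf(z)-\nabla^pf(w)\|\le M$.

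Because $\beta$ is nondecreasing on rays from $w$, the same bound $M$ holds at every point of $[w,z]$. Integration along this segment gives the cases $j<p$.
\end{proof}

An accelerated method evaluates $f$ at extrapolated points, which may lie outside the level set. Assumption~\ref{a3} does not bound the Hessian, so being close to a point of small value is not enough to bound $f$ there. It is enough for points that extrapolate two points of small value.

\begin{lemma}\label{l:extra}
Let $f$ be convex, satisfy Assumptions~\ref{a1} and \ref{a3}, and have a minimizer $x_\star$. Suppose that $\phi\le E$ at three points $x,x',\hat x\in B(x_\star,A)$. If $v=x+\lambda(x-x')$ with $\lambda\in[0,1]$, then
\[
\phi(v)\le C(1+L_1A^p)^2(E+L_0A^{p+1})\exp\big(2L_1^{1/p}\|v-\hat x\|\big).
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:extra}.
\end{proof}

Algorithm~\ref{alg2} is designed to reduce the gap from $2h$ to $h$. It uses the proximal extragradient update of Monteiro and Svaiter \cite{MS}, on balls as in \cite{Ball}. As in \cite{KG}, the momentum is fixed in advance and the inner work is bounded in total. The additional ingredient is a Taylor centre $w$, kept near the proximal centre $y$, whose gradient is reduced by \PATH{} and by \emph{contraction} iterations.

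\begin{algorithm}[ht]
\caption{One accelerated stage, $\HALVE(\bar x,h,N,\omega)$}\label{alg2}
\begin{algorithmic}[1]
\Require $\bar x$, $h>0$, an integer $N\ge2$ and $\omega\in[0,1)$. Define
\[
\rho=DN^{-3/2},\qquad G=h/(N\rho),\qquad K=110N,
\]
\[
\cR(v)=\PATH(v,b,8b/\rho)\quad\text{with}\quad b=2\max\{f(v)-f(\bar x),0\}+6h.
\]
\State $x\gets\bar x$, $y\gets\bar x$, $w\gets\cR(\bar x)$.
\While{fewer than $K$ progress iterations have been made}
\State Set $\xi=\max\{G,\omega\|\nabla f(w)\|\}$.
\State Find $z\in B(y,\rho)$ and $\nu\ge\xi/\rho$, with $\nu=\xi/\rho$ unless $\|z-y\|=\rho$, such that
\begin{equation}\label{sub}
T_w(z)\le f(w)+\xi\rho/8,\qquad\|\nabla T_w(z)+\nu(z-y)\|\le\xi/16.
\end{equation}
\State Return \texttt{FAIL} unless
\begin{equation}\label{test}
\|\nabla f(z)+\nu(z-y)\|\le\nu\rho/8.
\end{equation}
\If{$\xi>G$ and $\|z-y\|\le\rho/4$} \Comment{contraction iteration}
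\State $w\gets z$.
\State Return \texttt{FAIL} if there have been more than $8pK\log N/\log(1/\omega)$ contractions.
\Else \Comment{progress iteration}
\State $y\gets y-\nabla f(z)/\nu$, $w\gets z$.
\If{$f(z)<f(x)$}
\State $m\gets(1-1/N)(z-x)$, $x\gets z$, $y\gets y+m$, $w\gets\cR(z+m)$.
\EndIf
\EndIf
\EndWhile
\State Return $x$.
\end{algorithmic}
\end{algorithm}

Write $y'=y-\nabla f(z)/\nu$. By \eqref{test} and \eqref{length},
\begin{equation}\label{near}
\|y'-z\|\le\rho/8,\qquad\|\cR(v)-v\|\le\rho/4.
\end{equation}
Consequently every iteration begins with
\begin{equation}\label{inv}
\|w-y\|\le\rho/2.
\end{equation}
In particular, \eqref{sub} can be met. Take any first-order critical point of $T_w+\frac{\xi}{2\rho}\|\cdot-y\|^2$ on $B(y,\rho)$ whose value is no larger than the value at $w$. No global minimization is required, and each iteration makes at most three evaluations.

In the next two lemmas, Assumptions~\ref{a1}, \ref{a3} and \ref{a4} hold, $f(\bar x)\le f(x_0)$ and $\phi(\bar x)\le2h$. We fix a minimizer $x_\star\in B(\bar x,D)$.

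\begin{lemma}\label{l:correct}
If \HALVE{} returns a point $x$, then $f(x)\le f(\bar x)$ and $\phi(x)\le h$.
\end{lemma}

\begin{proof}
The value $f(x)$ never increases. Suppose that $\phi(x)>h$ throughout, and define
\[
u=\Big(1-\frac1N\Big)x+\frac1Nx_\star,\qquad V=\frac{\|y-u\|^2}{2\rho^2}+\frac{N\phi(x)}h.
\]
Initially $V\le N/2+2N$. Contraction iterations leave $V$ unchanged.

Consider a progress iteration, and mark the updated quantities with $+$. The shift $m$, when applied, moves $y$ and $u$ equally, so $y^+-u^+=y'-u$. We have
\[
\|y'-u\|^2-\|y-u\|^2=\|y'-z\|^2-\|y-z\|^2-\frac2\nu\nabla f(z)^\top(z-u),
\]
and by convexity
\[
\nabla f(z)^\top(z-u)\ge f(z)-f(u)\ge f(x^+)-f(x)+\phi(x)/N.
\]
Let $\tau=G/(\nu\rho)\in(0,1]$, so that $1/(\nu\rho^2)=\tau N/h$. Using \eqref{near}, we obtain
\[
V^+-V\le\frac1{128}-\frac{\|y-z\|^2}{2\rho^2}-\tau\frac{\phi(x)}h-(1-\tau)\frac Nh\big(f(x)-f(x^+)\big).
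\]
If $\|y-z\|>\rho/4$, this is at most $-3/128$. Otherwise $\xi=G$ and $\nu=G/\rho$, so $\tau=1$ and the same bound holds. After $K$ progress iterations, $V\le5N/2-330N/128<0$, a contradiction.
\end{proof}

We next show that the stage cannot fail once $N$ is large.

\begin{lemma}\label{l:nofail}
There is $C_0$, depending only on $p$, such that \HALVE{} returns a point in each of the following cases:
\begin{enumerate}
\item[(i)] $\omega>0$, $N\ge C_0$ and $(2\rho)^p(L_0/G+L_1/\omega)\le1/150$;
\item[(ii)] $\omega=0$, condition \eqref{twopoint} holds with $\delta\ge2\rho$, and $(2\rho)^p(L_0/G+L_1)\le1/150$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the test \eqref{test} is passed.} Let $\mathcal E=\|\nabla f(z)-\nabla T_w(z)\|$ and $d=\|z-w\|\le2\rho$. By \eqref{sub}, it suffices to show $\mathcal E\le\nu\rho/16$.

In case (i), use the notation of Lemma~\ref{l:bregman}. We have $\|\nabla f(w)\|\le\xi/\omega$, so that lemma and \eqref{sub} give $\beta(z)\le\xi\rho/8+2\rho\xi/\omega+Md^p$. Inserting this in the definition of $M$, and using $2L_1d^p\le1/2$, we find $M\le2\rho(4L_0+9L_1\xi/\omega)$. Therefore
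\[
\mathcal E\le M(2\rho)^{p-1}\le9\xi(2\rho)^p(L_0/G+L_1/\omega)\le\xi/16\le\nu\rho/16.
\]

In case (ii), apply \eqref{twopoint} twice with base point $z$. For $u\in[w,z]$ this gives $\|\nabla^pf(u)-\nabla^pf(w)\|\le2(L_0+L_1\|\nabla f(z)\|)d$. Since $G\le\nu\rho$ and $\|\nabla f(z)\|\le2\nu\rho+\mathcal E$,
\[
\mathcal E\le2(2\rho)^p(L_0+L_1\|\nabla f(z)\|)\le(2\nu\rho+\mathcal E)/75.
\]
Hence $\mathcal E\le\nu\rho/16$. No contraction occurs when $\omega=0$, so case (ii) is proved. In the rest of the proof we count the contractions in case (i), over any finite initial part of the run.

\emph{Step 2: changes of the gradient at $w$.} Define the \emph{height} as $\log\max\{1,\|\nabla f(w)\|/G\}$. In a contraction, $\xi=\omega\|\nabla f(w)\|>G$ and $\|\nabla f(z)\|\le3\xi/8$. The height thus falls by at least $\log(1/\omega)$.

A progress iteration that does not call $\cR$ raises the height by at most $\log6$. Indeed, $\|\nabla f(z)\|\le\frac98\nu\rho$ by \eqref{test}, which settles the case $\nu\rho=\xi$. Otherwise $\|z-y\|=\rho$. Then monotonicity of $\nabla f$, \eqref{test} and \eqref{inv} give
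\[
\tfrac32\rho\|\nabla f(w)\|\ge\nabla f(z)^\top(w-z)\ge\big(\tfrac12-\tfrac3{16}\big)\nu\rho^2,
\]
so that $\|\nabla f(z)\|\le6\|\nabla f(w)\|$.

Now consider a call $w=\cR(v)$, with $\theta=8b/\rho$. Since $\theta\ge G$ and $4b/\theta=\rho/2$, condition \eqref{small} holds. Also $\phi(v)+h\le b/2\le\phi(v)+3h$, so a decrease of $b/2$ from $v$ is impossible. Lemma~\ref{l:path} therefore gives $\|\nabla f(w)\|\le16b/\rho$, and the new height is at most
\begin{equation}\label{height}
\log\big(32N(3+\phi(v)/h)\big).
\end{equation}

\emph{Step 3: the values $\phi(v)$.} By \eqref{near}, a progress iteration increases $\|y-x\|$ by at most $9\rho/8$. Each move of $x$ thus has length at most $2K\rho$. As $D\le K^2\rho$, all values of $x$ lie in $B(x_\star,A)$ with $A=3K^2\rho$, and they satisfy $\phi\le2h$. The hypothesis gives $L_1(2\rho)^p\le1$ and $L_0\rho^{p+1}\le h$. By Lemma~\ref{l:extra}, for every value $\hat x$ taken by $x$, the quantity \eqref{height} is at most
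\begin{equation}\label{height2}
(6p+3)\log N+C+\|v-\hat x\|/\rho.
\end{equation}

We choose $\hat x$ as follows. Suppose that after the call $\cR(v)$, the point $x$ next changes at the $j$-th subsequent progress iteration. Take its new value as $\hat x$. Just after the call $\|v-y\|\le\rho/8$, and each intervening progress iteration moves $y$ by at most $9\rho/8$. Hence $\|v-\hat x\|\le2j\rho$. These numbers $j$ sum to at most $K$ over all calls. For the last call, take the current $x$ as $\hat x$, so that $\|v-\hat x\|\le2K\rho$. The last terms in \eqref{height2} then sum to at most $4K$.

There are at most $K+1$ calls of $\cR$. The initial height and all later increases therefore total at most
\[
(K+1)(6p+3)\log N+CK\le8pK\log N,
\]
provided $N\ge C_0$; here we used $6p+3<8p$. The height is nonnegative, so there are at most $8pK\log N/\log(1/\omega)$ contractions.
\end{proof}

The complete \emph{accelerated method} starts from $x=x_0$, $N=2$ and $h=D\|\nabla f(x_0)\|/2$, and repeatedly calls $\HALVE(x,h,N,\omega)$. After a failure it doubles $N$. Otherwise it replaces $x$ by the output, stops if $h\le\epsilon$, and halves $h$ if not. It uses none of $L_0$, $L_1$ and $\delta$. To state its complexity, put
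\begin{equation}\label{Ndef}
\cN_0(\epsilon)=\Big(\frac{L_0D^{p+1}}\epsilon\Big)^{\frac2{3p+1}},\qquad\cN_1=\big(L_1^{1/p}D\big)^{\frac23},\qquad\Lambda=\log_2\frac{2D\|\nabla f(x_0)\|}{\epsilon}.
\end{equation}
Convexity gives $\phi(x_0)\le D\|\nabla f(x_0)\|$, so only smaller values of $\epsilon$ are of interest.

\begin{theorem}\label{t:convex}
Let Assumptions~\ref{a1}, \ref{a3} and \ref{a4} hold, and let $0<\epsilon<D\|\nabla f(x_0)\|$. The accelerated method returns $x$ with $f(x)-f_\star\le\epsilon$ within the following numbers of evaluations.
\begin{enumerate}
\item[(a)] With $\omega=N^{-\eta}$, for any fixed $\eta\in(0,1]$:
\[
C\eta^{-1}\big[\cN_0(\epsilon)+(1+\cN_1^{1+\eta})\Lambda\big].
\]
\item[(b)] With $\omega=1/2$:
\[
C\log\big(2+\cN_0(\epsilon)+\cN_1\big)\big[\cN_0(\epsilon)+(1+\cN_1)\Lambda\big].
\]
\item[(c)] With $\omega=0$, if \eqref{twopoint} also holds:
\[
C\big[\cN_0(\epsilon)+\big(1+\cN_1+(D/\delta)^{2/3}\big)\Lambda\big].
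\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{l:correct}, every call starts with $f(x)\le f(x_0)$ and $\phi(x)\le2h$, and the final point has gap at most $\epsilon$. The definitions of $\rho$ and $G$ give
\[
L_0\rho^p/G=\big(\cN_0(h)/N\big)^{(3p+1)/2},\qquad L_1\rho^p=(\cN_1/N)^{3p/2}.
\]
Let $Y$ equal $\cN_1^{1+\eta}$, $\cN_1$ and $\cN_1+(D/\delta)^{2/3}$ in the three cases. By Lemma~\ref{l:nofail}, a call cannot fail if $N\ge C(1+\cN_0(h)+Y)$. In case (a) this uses $(1+\eta)(3p/2-\eta)\ge3p/2$. Since $h$ never increases, every call has $N\le C(1+\cN_0(h)+Y)$, after enlarging $C$.

There are at most $\Lambda$ successful calls. Their values of $h$ decrease geometrically and exceed $\epsilon/2$, so their values of $N$ sum to at most $C[\cN_0(\epsilon)+(1+Y)\Lambda]$. The values of $N$ in failed calls sum to less than the final one. Finally, one call makes at most $CN/\eta$, $CN\log N$ and $CN$ evaluations in the three cases.
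\end{proof}

Part (a) replaces the bound $\mathcal O(|\log\epsilon|\,\epsilon^{-1/p})$ of \cite[Theorem~3.2]{Jerad} by $\mathcal O(\epsilon^{-2/(3p+1)})$, with a leading constant free of $L_1$. For $p=3$, the exponent drops from $1/3$ to $1/5$. Working with a Lipschitz constant on the level set would not give such a bound: for $f=\cosh$ that constant is exponential in $D$, while $L_0=L_1=1$. Part (c) extends the form of the bound in \cite{Agafonov} to all orders. For $p=2$ it is not new, and \cite{Agafonov} needs only the initial distance, which it does not have to know.

If $D$ is unknown, run one copy of the method for each guess $2^j$, $j\in\mathbb Z$, and keep the best point evaluated. In round $s=1,2,\dots$, let copy $j$ make one evaluation if $(1+|j|)^2$ divides $s$. The first $s$ rounds use at most $3s$ evaluations. Theorem~\ref{t:convex} applies to the copy with $D\le2^j<2D$. Hence a method that knows no problem constant reaches gap $\epsilon$ within $C(1+|\log D|)^2$ times the bounds above.

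\section{Lower Bounds}\label{s:lower}

We consider deterministic algorithms with $x_0=0$ and a local oracle, which may return every derivative that exists at the query point. The algorithm may know all the constants, and its output counts as a query.

We use the standard resisting-oracle argument \cite{NY,CDHS}. Call $F:\R^J\to\R$ a \emph{chain} if, for each $k$, it does not depend on $x_{k+1},\dots,x_J$ near any point with $x_k=\dots=x_J=0$. Given an algorithm on $\R^{2J}$, choose orthonormal columns $u_1,\dots,u_J$ of a matrix $U$ one at a time, with $u_k$ orthogonal to the first $k$ queries. This is consistent, because the answer for $F(U^\top x)$ at the $k$-th query depends only on $u_1,\dots,u_k$. The first $J$ queries then satisfy $(U^\top x)_J=0$. Composition with $U^\top$ preserves our assumptions. It thus suffices to construct a chain for which no point with $x_J=0$ solves the problem.

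The first result shows that Theorem~\ref{t:nonconvex} and Corollary~\ref{c:ell} are tight. It includes $\ell(t)=L_0+L_1t$, even with $L_0=0$.

\begin{theorem}\label{t:lower}
Let $\ell$ be as in Corollary~\ref{c:ell}, and let $\Delta,\epsilon>0$. For every deterministic algorithm there is a smooth $f$, with $f(0)-\inf f\le\Delta$ and $\|\nabla^{p+1}f\|\le\ell(\|\nabla f\|)$, such that $\|\nabla f\|>\epsilon$ at the first $\lfloor c\,\Delta\,\ell(\epsilon)^{1/p}\epsilon^{-(p+1)/p}\rfloor$ queries.
\end{theorem}

\begin{proof}
We modify the chain of Carmon et al.\ \cite{CDHS},
\[
F_0(x)=-\Phi(x_1)+\sum_{i=2}^J\big[\Psi(-x_{i-1})\Phi(-x_i)-\Psi(x_{i-1})\Phi(x_i)\big].
\]
Here $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$, while $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise. By \cite[Lemmas~1--3]{CDHS}, $\|\nabla F_0\|\le23\sqrt J$, $\|\nabla^jF_0\|\le C$ for $2\le j\le p+1$, and some partial derivative exceeds $1$ in absolute value whenever $|x_J|<1$. The formula also shows that $|F_0|\le12J$ and that all partial derivatives are nonpositive.

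Let $F_1(x)=F_0(x)-\int_0^{x_J}\Psi(|s|)\,ds$. This is again a chain, with $\|\nabla^jF_1\|\le C$ for $2\le j\le p+1$. The derivative of the added term is nonpositive, and is at most $-1$ when $|x_J|\ge1$. Hence $1\le\|\nabla F_1\|\le26\sqrt J$ everywhere.

Now set $F=\chi(F_1)$ with $\chi(t)=J\log(1+e^{t/J})$. Then $F>0$ and $F(0)\le J$. Moreover $0<\chi'<1$ and $|\chi^{(k)}|\le CJ^{1-k}\chi'$ for $k\le p+1$. In the chain rule for $\nabla^jF$ with $j\ge2$, the term with $\chi'$ is at most $C\chi'$. A term with $\chi^{(k)}$, $k\ge2$, is at most $CJ^{1-k}J^{k/2}\chi'\le C\chi'$. Thus
\begin{equation}\label{hard}
\|\nabla^jF\|\le C\chi'(F_1)\le C\min\{1,\|\nabla F\|\},\qquad2\le j\le p+1.
\end{equation}
If $x_J=0$, then $\|\nabla F(x)\|\ge\chi'(-12J)>e^{-13}$.

Take $f(x)=e^{13}\epsilon\,r\,F(x/r)$ with $r=(C\epsilon/\ell(\epsilon))^{1/p}$ and $J=\lfloor\Delta/(e^{13}\epsilon r)\rfloor$; there is nothing to prove if $J=0$. The initial gap is at most $\Delta$, and $\|\nabla f\|>\epsilon$ when $x_J=0$. For $C$ large enough, \eqref{hard} gives
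\[
\|\nabla^{p+1}f\|\le\ell(\epsilon)\min\{1,\|\nabla f\|/\epsilon\}\le\ell(\|\nabla f\|).\qedhere
\]
\end{proof}

By \eqref{hard}, these functions satisfy \eqref{intermediate}. For affine $\ell$, Gronwall's inequality shows that they also satisfy \eqref{twopoint} with $\delta=r$ and constants $CL_0$, $CL_1$. They therefore belong to the class considered in \cite{Jerad}.

The second result matches Theorem~\ref{t:convex}(b) up to logarithms. Its first term is known for $L_1=0$ \cite{ASS}, with the initial distance in place of $D$ and no logarithm.

\begin{theorem}\label{t:lowerconvex}
Let $0<\epsilon\le cL_0D^{p+1}$, and let $\cN=\cN_0(\epsilon)+\cN_1$ as in \eqref{Ndef}. For every deterministic algorithm there is $f\in C^{p+1}$ satisfying \eqref{pointwise} and Assumption~\ref{a4} such that $f-f_\star>\epsilon$ at the first $\lfloor c\,\cN/\log(2+\cN)\rfloor$ queries.
\end{theorem}

\begin{proof}
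See Appendix~\ref{app:lower}.
\end{proof}

\section{Conclusion and Perspectives}\label{s:concl}

The pointwise condition \eqref{pointwise} is sufficient for tensor methods of every order. Under it, we have determined the deterministic evaluation complexity up to constants for nonconvex problems, and up to logarithms for convex ones.

Three questions remain. We do not know whether the logarithmic factor in Theorem~\ref{t:convex}(b) is necessary. Our lower bounds do not cover randomized algorithms. Finally, we count evaluations only, as is usual for tensor methods. The arithmetic cost of \PATH{} depends on the conditioning of the Taylor polynomial, and we have not studied its efficient implementation.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{l:extra}}\label{app:extra}

Let $P=T_{x_\star}-f_\star$, $Q=\phi-P$ and $W=(1+L_1A^p)(E+L_0A^{p+1})$. Lemma~\ref{l:bregman} with $w=x_\star$ gives
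\begin{equation}\label{Qbound}
\|\nabla^jQ(u)\|\le\big(6L_0A+2L_1\phi(u)\big)(3A)^{p-j},\qquad u\in B(x_\star,3A),\quad0\le j\le p.
\end{equation}
On the triangle with vertices $x,x',\hat x$, convexity gives $0\le\phi\le E$. Hence $\|\nabla^jQ\|\le CWA^{-j}$ and $|P|\le CW$ there.

For $s\in[0,1]$, the point $(1-s)\hat x+sv$ equals $a+\lambda(a-a')$, where $a=(1-s)\hat x+sx$ and $a'=(1-s)\hat x+sx'$ lie in the triangle. A univariate polynomial of degree at most $p$ that is bounded by $1$ on $[0,1]$ is bounded by $C$ on $[0,2]$. Applying this on the line through $a'$ and $a$, we get $|P|\le CW$ on the whole segment $[\hat x,v]$.

This segment lies in $B(x_\star,3A)$ and has length $d\le4A$. Let $q(t)$, $0\le t\le d$, be the restriction of $Q$ to it, parametrized by arc length from $\hat x$. By \eqref{Qbound} and $\phi=P+Q$,
\[
|q^{(p)}(t)|\le6L_0A+2L_1\big(CW+|q(t)|\big),\qquad|q^{(j)}(0)|\le CWA^{-j}\quad(j<p).
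\]
With $W'=C(1+L_1A^p)W$, Taylor's formula gives
\[
|q(t)|\le W'+2L_1\int_0^t\frac{(t-s)^{p-1}}{(p-1)!}|q(s)|\,ds.
\]
Iterating this inequality, we find
\[
|q(d)|\le W'\sum_{k\ge0}\frac{(2L_1d^p)^k}{(kp)!}\le W'\exp(2L_1^{1/p}d).
\]
The lemma follows from $\phi(v)=P(v)+q(d)$. \qed

\subsection{Proof of Theorem~\ref{t:lowerconvex}}\label{app:lower}

We smooth the shifted maximum of \cite{NY} so that its derivatives are controlled by its gradient, and then flatten it near its minimum. Let $J=\lfloor c\,\cN/\log(2+\cN)\rfloor$, which we may assume is positive. Put
\[
q=p+3+\lceil\log_2J\rceil,\qquad S=qJ,\qquad a_i=S+2q(J-i),\qquad\psi(s)=(1+s/q)_+^q.
\]

\emph{The smoothed maximum.} Define $t(x)$ as the unique solution of
\begin{equation}\label{implicit}
\sum_{i=1}^J\psi(s_i)=1,\qquad s_i=x_i+a_i-t.
\end{equation}
Then $\max_i(x_i+a_i)\le t(x)\le\max_i(x_i+a_i)+q$, so every $s_i\le0$. Also $t(x+\lambda\mathbf 1)=t(x)+\lambda$, where $\mathbf 1=(1,\dots,1)$. The epigraph of $t$ is $\{\sum_i\psi(s_i)\le1\}$, so $t$ is convex. If $x_k=\dots=x_J=0$, then $s_i\le-2q$ for $i>k$, and those terms vanish nearby. Thus $t$ is a chain.

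Distinguishing whether $1+s_i/q\ge1/2$, we see that
\[
0\le\psi^{(j)}(s_i)\le2^{p+1}\zeta_i\quad(j\le p+1),\qquad\text{where }\zeta_i=\psi(s_i)+1/J.
\]
Since $\sum_i\zeta_i=2$ and $\psi'(s_i)\ge\psi(s_i)$, the sum $Z=\sum_i\psi'(s_i)$ lies in $[1,C]$. By the implicit function theorem, $t\in C^{p+1}$ and $\nabla t=(\psi'(s_i)/Z)_i$. This is a probability vector, so $J^{-1/2}\le\|\nabla t\|\le1$. It follows that $\|\zeta\|\le C\|\nabla t\|$.

We claim that
\begin{equation}\label{tder}
\|\nabla^kt\|\le C\|\nabla t\|,\qquad1\le k\le p+1.
\end{equation}
By polarization, it suffices to bound derivatives along a unit vector $v$, which we denote by primes. We have $s_i'=v_i-t'$ and $s_i^{(j)}=-t^{(j)}$ for $j\ge2$. Let $k\ge2$ and assume the claim below order $k$. For $1\le j<k$ we then have $|s_i^{(j)}|\le C$ and $\sum_i\zeta_i|s_i^{(j)}|\le C\|\nabla t\|$, using Cauchy--Schwarz when $j=1$. Differentiating \eqref{implicit} $k$ times expresses $Zt^{(k)}$ as a sum of at most $C$ terms of the form
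\[
\sum_i\psi^{(l)}(s_i)\,s_i^{(j_1)}\cdots s_i^{(j_l)},\qquad l\ge2,\quad j_1,\dots,j_l\ge1,\quad j_1+\dots+j_l=k.
\]
Each is at most $C\|\nabla t\|$ in absolute value, which proves \eqref{tder}.

\emph{Flattening.} Let $m=2p+2$, $H(s)=\int_0^{s_+}u^m/(1+u^m)\,du$ and $F=S\,H(t/S)$. This is a convex chain with minimum $0$, attained where $t\le0$. For $1\le j\le p+1$,
\[
S^{1-j}|H^{(j)}(s)|\le C\big(H'(s)+S^{-m}\big).
\]
On $[0,1]$ this follows from $|H^{(j)}(s)|\le Cs^{m+1-j}$, and on $[1,\infty)$ from $|H^{(j)}|\le C$ and $H'\ge1/2$. Together with \eqref{tder}, the chain rule gives
\begin{equation}\label{Fder}
\|\nabla^{p+1}F\|\le C\big(\|\nabla F\|+S^{-m}\big),\qquad\|\nabla F\|\le1.
\end{equation}
If $x_J=0$, then $t(x)\ge S$ and $F(x)\ge SH(1)$. If $F(x)\le F(0)$, then $t(x)\le t(0)\le3S$. In that case $x-3S\mathbf 1$ is a minimizer, at distance $3S\sqrt J$ from $x$.

\emph{Scaling.} Take
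\[
f(x)=\frac{2\epsilon}{SH(1)}F(x/r),\qquad r=\frac{D}{3S\sqrt J}.
\]
Then Assumption~\ref{a4} holds, and $f-f_\star\ge2\epsilon$ when $x_J=0$. Since $1/r\le3S^{3/2}/D$ and $m\ge(3p+1)/2$, inequality \eqref{Fder} yields both
\[
\|\nabla^{p+1}f\|\le\frac{C\epsilon\,S^{(3p+1)/2}}{D^{p+1}}\qquad\text{and}\qquad\|\nabla^{p+1}f\|\le\frac{C\epsilon}{D^{p+1}}+\frac{CS^{3p/2}}{D^p}\|\nabla f\|.
\]
The choice of $J$ gives $S\le Cc\max\{\cN_0(\epsilon),\cN_1\}$. Take $c$ small enough. If the maximum is $\cN_0(\epsilon)$, the first bound is at most $L_0$. If it is $\cN_1$, the second is at most $L_0+L_1\|\nabla f\|$, because $\epsilon\le cL_0D^{p+1}$. In either case \eqref{pointwise} holds. \qed

\end{document}
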